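# Critical Episode Lengths and Excitation Levels for Thompson Sampling in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long Thompson sampling can hold a sample when it learns a linear quadratic regulator (LQR) on a fixed schedule, without a stabilizing controller. Let the episode at time $t$ have length of order $t^\alpha$. With one excitation pulse per episode, the critical exponent is $\alpha=1/2$. Without excitation, on convex sets of systems with invertible state matrix, it is $\alpha=1/3$. Below the critical exponent all moments of the state are bounded, and the unexcited algorithm has $O(\sqrt T)$ Bayesian regret. Above it the regret can be $\exp(\Theta(T^\alpha))$. The algorithm of Kim, Kim, Park and Yang is exactly critical. In every dimension, its regret is $O(\sqrt T)$ when the pulses are large enough and $\exp(\Theta(\sqrt T))$ when their variance is below an explicit level. That level can exceed the variance they prescribe, so their regret theorem needs an additional hypothesis.

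## 1 Introduction

A controller for an unknown plant must divide its effort between regulating the plant and learning how it works. Thompson sampling (TS) settles this trade-off by randomization: it draws a model from the posterior and follows the optimal policy of that model for an episode. In LQR problems a single draw can be very harmful. Its gain may destabilize the plant, and the state then grows geometrically until the next draw. A high-probability analysis can discard such episodes, but Bayesian regret is an expectation and must account for them.

Kim, Kim, Park and Yang [1] proposed a TS algorithm with no fallback for this event. Its $k$th episode has the fixed length $k+1$. Samples come from preconditioned Langevin dynamics and are rejected until they fall in an admissible set. One random pulse is added to the input at the end of each episode. We ask how long such an algorithm can afford to hold a sample, and how much of that time it owes to the pulses.

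### 1.1 Related work

**Thompson sampling.** The $\tilde O(\sqrt T)$ Bayesian bounds of [2, 3] assume that the gain of every admissible model stabilizes the true plant. Their algorithms also end an episode early when enough new information arrives. The frequentist bounds of [4, 5, 6] hold with high probability. Episodes of length $T^{1/3}$ occur in [4] for a different reason, to balance two terms of an upper bound.

**Expected regret.** The optimal order of regret is $\sqrt T$ in general [7]. Jedra and Proutiere [8] attain it in expectation, up to a logarithm, by reverting to a known stabilizing gain when the state is large. Liu [9] removes the need for a common stabilizer by using a supervisor that checks every step. Wang and Janson [10] observe occasional very large regret in simulations when such a check is removed.

**Loss of excitation.** Bursting caused by poor excitation is a classical phenomenon [11], as is the failure of identifiability under a fixed gain [12]. Posteriors are also known to contract unusually fast against the boundary of a parameter set [13]. Our lower bounds come from the interaction of these effects.

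**Comparison with [1].** Theorems 4.3 and 5.2 of [1] assert polynomial bounds on all moments of the state and $O(\sqrt T)$ regret. We give counterexamples to both and prove the regret bound for sufficiently large pulses. Remark 5.5 locates the discrepancy. We borrow their way of passing from a crude state bound to a uniform one, but use none of their estimates.

### 1.2 Contributions

We consider Gaussian noise, episode lengths $T_k$ of order $t^\alpha$, and pulses of variance $\sigma^2$. The results cover exact sampling and the Langevin sampler of [1].

| Excitation | Episodes | Bayesian regret |
|---|---|---|
| $\sigma>0$ | $\alpha<1/2$ | $O(T^{1-\alpha})$ |
| $\sigma$ large | $T_k=k+1$ | $O(\sqrt T)$ |
| $0<\sigma^2<(a^4-1)/b^2$ | $T_k=k+1$ | $\exp(\Theta(\sqrt T))$ |
| any $\sigma$ | $\alpha>1/2$ | $\exp(\Theta(T^\alpha))$ |
| $\sigma=0$ | $\alpha<1/3$ | $O(\sqrt T)$ |
| $\sigma=0$ | $\alpha>1/3$ | $\exp(\Theta(T^\alpha))$ |

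The exponential lower bounds use an unstable system on the boundary of the admissible set, with coefficients $a,b$ (Assumption 4.6). The fifth row uses convexity and invertibility (Assumption 4.4). The last row is proved for scalar systems, and the others in every dimension. To our knowledge, the fifth row is the first $O(\sqrt T)$ Bayesian bound for TS that needs neither injected noise nor mutually stabilizing gains.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. For $V\succ0$, let $\langle\theta,\theta'\rangle_V=\operatorname{tr}(\theta V\theta'^\top)$, with associated norm $|\cdot|_V$.

### 2.1 Linear-quadratic regulators

Let $d=n+n_u$, $\theta=[A\ B]\in\mathbb R^{n\times d}$ and $z_t=(x_t,u_t)$. The plant is
$$x_{t+1}=\theta_*z_t+w_t,\qquad x_1=0,$$
with independent $w_t\sim\mathcal N(0,I_n)$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$.

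For stabilizable $\theta$, let $P=P(\theta)$ be the stabilizing solution of the Riccati equation. The optimal gain, closed loop and average cost are
$$K(\theta)=-(R+B^\top PB)^{-1}B^\top PA,\qquad F(\theta)=A+BK(\theta),\qquad J(\theta)=\operatorname{tr}P.$$
These maps are smooth on the open set of stabilizable systems, and $F=(I+BR^{-1}B^\top P)^{-1}A$. For every $D\in\mathbb R^{n\times n_u}$,
$$\frac{d}{ds}\Big|_{s=0}K\big(\theta+s[-DK(\theta)\ \ D]\big)=-(R+B^\top PB)^{-1}D^\top PF.\tag{1}$$
This known formula [7] follows by differentiating $RK+B^\top PF=0$, since $P$ is stationary in these directions.

**Assumption 2.1.** The admissible set $\mathcal C$ is compact, has positive volume, and consists of stabilizable systems with $\|F(\theta)\|\le\rho<1$.

This assumption is in force throughout. Whenever it has positive volume, the set used in [1] satisfies it:
$$\mathcal C=\{\theta:\ |\theta|\le S,\ \|F(\theta)\|\le\rho,\ J(\theta)\le M_J\}.\tag{2}$$
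Put $\bar K(\theta)=[I\ \ K(\theta)^\top]^\top$. Fix $M\ge1$ that bounds $\|\bar K(\theta)\|$ and $\|\theta'\bar K(\theta)\|$ for all $\theta,\theta'\in\mathcal C$.

### 2.2 Online learning of LQR

The prior of $\theta_*$ is $\mathcal N(\theta_0,\lambda^{-1}I)$ conditioned on $\mathcal C$, where $\theta_0$ and $\lambda\ge1$ are arbitrary. The Bayesian regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t-J(\theta_*)\big).$$
Completing the square in the Bellman equation and telescoping gives
$$\mathcal R(T)\le C\sum_{t=1}^T\mathbb E|u_t-K(\theta_*)x_t|^2.\tag{3}$$

## 3 Online Learning Algorithm

### 3.1 Algorithm

Episode $k$ starts at $t_k$ and has deterministic length $T_k\ge2$, with $t_1=1$ and $t_{k+1}=t_k+T_k$. We assume $T_k\asymp t_k^\alpha$ for some $\alpha\in(0,1)$, so that $k\asymp t_k^{1-\alpha}$. The schedule $T_k=k+1$ has $\alpha=1/2$. Define
$$V_k=\lambda I+\sum_{s<t_k}z_sz_s^\top,\qquad \hat\theta_k=\Big(\lambda\theta_0+\sum_{s<t_k}x_{s+1}z_s^\top\Big)V_k^{-1},\qquad U_k(\theta)=\tfrac12|\theta-\hat\theta_k|_{V_k}^2 .$$

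**Algorithm 1.** For $k=1,2,\dots$:

1. Draw $\tilde\theta_k$ from the density $\mu_k\propto\mathbf 1_{\mathcal C}\exp(-U_k/\omega_k)$.
2. For $t_k\le t<t_{k+1}$, apply $u_t=K(\tilde\theta_k)x_t+\nu_t$. At the last step of the episode, $\nu_t$ is an independent $\mathcal N(0,\sigma^2I)$ pulse. At the other steps, $\nu_t=0$.

The factor $\omega_k$ is any measurable function of $(k,V_k)$ with
$$1/9\le\omega_k\le2,\qquad|\omega_k-1|\le\lambda_{\min}(V_k)/t_k.\tag{4}$$
Exact TS has $\omega_k=1$. We write $\mathcal F_k$ for the history just before the $k$th draw.

Constants $c,C>0$ may change from line to line and never depend on time. Constants with numerical subscripts are also independent of $\sigma$ and of the moment order $p$.

### 3.2 Preconditioned Langevin sampling

The factor $\omega_k$ captures the bias of the Langevin sampler exactly.

**Lemma 3.1.** *For standard Gaussian noise and Gaussian pulses, Algorithm 1 of [1] is an instance of the algorithm above, with $T_k=k+1$ and the set (2). The pulse covariance prescribed in [1, Assumption 3.4] corresponds to $\sigma=1$.*

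All proofs are given in Appendix A.

## 4 Concentration Properties

Two quantities compete: the growth that bad samples can cause, and the probability of drawing one. We bound the first, and then estimate the second from both sides.

### 4.1 A stretched-exponential bound on the state

**Lemma 4.1.** *For all $k\ge1$ and $\ell\ge0$,*
$$\mathbb P\big(U_k(\theta_*)>\ell\big)+\mathbb P\big(|\tilde\theta_k-\theta_*|_{V_k}^2>\ell\big)\le Ce^{-c_0\ell}.$$

Thus every sample fits all earlier data. We deduce that only boundedly many episodes can amplify a large state. The argument is an episode-level relative of one in [14].

**Theorem 4.2.** *There is $C_0$ such that, for all $\sigma\ge0$, $p\ge1$ and $s\le t_{k+1}$,*
$$\|x_s\|_{L^p}\le C\exp(C_0t_k^\alpha),\qquad\mathbb E\|V_k\|\le C\exp(C_0t_k^\alpha).$$

### 4.2 Concentration with and without excitation

Pulses make errors exponentially unlikely in the number of episodes.

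**Proposition 4.3.** *Let $\sigma>0$ and $L=\frac1{3(d+3)}\log\big(1+\frac{\sigma^2}{16M^2}\big)$. If $Lk\ge C_0t_k^\alpha$ for all large $k$, then for all $k$ and $r>0$,*
$$\mathbb P(|\tilde\theta_k-\theta_*|>r)\le C\exp(-c_1Lkr^2).$$

Without pulses, the algorithm must rely on the fluctuations of its own samples.

**Assumption 4.4.** $\mathcal C$ is convex, and $A$ is invertible for every $[A\ B]\in\mathcal C$.

**Theorem 4.5.** *Suppose that Assumption 4.4 holds, $\sigma=0$ and $\alpha<1/2$. Then for all $k$ and $r>0$,*
$$\mathbb P(|\tilde\theta_k-\theta_*|>r)\le C\exp\big(-c(t_kr^4)^{1/3}\big).$$

The typical error is therefore $O(t^{-1/4})$, the same as with pulses and $T_k=k+1$. The two cases differ in their tails.

### 4.3 Limits of concentration

Write $\vartheta(a,b)=[a\,e_1e_1^\top\ \ b\,e_1e_1^\top]$. Suppose that $Q$ and $R$ are multiples of the identity and $a,b>0$. Then this system has gain $\kappa e_1e_1^\top$ and closed loop $fe_1e_1^\top$, where $\kappa<0$ and $f=a+b\kappa\in(0,1)$.

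**Assumption 4.6.** $Q$ and $R$ are multiples of the identity. For some $a>1$ and $b>0$, the following hold with $S^2=a^2+b^2$:

1. $\mathcal C$ lies in the ball $\{|\theta|\le S\}$ and coincides with it near $\eta=\vartheta(a,b)$.
2. $\eta_0=\vartheta(f,0)$ is an interior point of $\mathcal C$.

For the set (2), both conditions hold as soon as $f<\rho$ and $J(\eta)<M_J$. Indeed, $\eta_0$ has the same closed loop as $\eta$ and no input cost. In the scalar case, Assumptions 2.1, 4.4 and 4.6 hold together for a thin closed neighborhood of the segment $[\eta_0,\eta]$, intersected with the ball.

The model $\eta_0$ says that the plant is stable by itself and that the input has no effect. Its optimal gain is zero, so drawing it switches off the feedback. We estimate the probability of
$$\mathcal O_k=\big\{|\theta_*-\eta|\le1/t_k,\ \ |\tilde\theta_k-\eta_0|\le1/t_k\big\}.$$

**Theorem 4.7.** *Under Assumption 4.6, the following hold for all large $k$.*

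*(a) For every schedule and every $\sigma\ge0$, $\ \mathbb P(\mathcal O_k)\ge\exp(-Ck\log^2t_k)$.*

*(b) If $T_k=k+1$ and $\sigma>0$, then $\mathbb P(\mathcal O_k)\ge(1+b^2\sigma^2)^{-k/2}e^{-o(k)}$.*

*(c) If $n=n_u=1$ and $\sigma=0$, then $\mathbb P(\mathcal O_k)\ge\exp(-Ct_k^{1/3}\log^9t_k)$.*

Part (c) shows that the exponent $1/3$ in Theorem 4.5 is sharp.

Informally, the mechanism is as follows. All models on the line through $\eta$ and $\eta_0$ behave identically under the gain $K(\eta)$. Only deviations from that gain increase the posterior precision $h$ along the line. Samples normally fluctuate by $h^{-1/2}$, which gives $h\approx t/h$. If the posterior mean lies slightly outside $\mathcal C$, rejection confines the samples to a boundary layer of width about $1/h$. Then $h\approx t/h^2$, so $h\approx t^{1/3}$ unless pulses supply more information.

## 5 Regret Bounds

When bad samples are rare enough to offset the growth in Theorem 4.2, the moments of the state stay bounded.

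**Theorem 5.1.** *There is $C_1$ such that, for every $p\ge2$, $\sup_t\mathbb E|x_t|^p<\infty$ in each of the following cases:*

*(a) $\sigma>0$ and $\alpha<1/2$;*

*(b) $\alpha=1/2$ and $\sigma\ge e^{C_1p}$;*

*(c) $\sigma=0$, $\alpha<1/3$, and Assumption 4.4 holds.*

The next two theorems are our main results.

**Theorem 5.2.** *For every schedule and every $\sigma$, $\mathcal R(T)\le\exp(CT^\alpha)$. Moreover:*

*(a) If $\sigma>0$ and $\alpha<1/2$, then $\mathcal R(T)\le CT^{1-\alpha}$.*

*(b) If $\alpha=1/2$ and $\sigma\ge e^{4C_1}$, then $\mathcal R(T)\le C\sqrt T$.*

*(c) If $\sigma=0$, $\alpha<1/3$, and Assumption 4.4 holds, then $\mathcal R(T)\le C\sqrt T$.*

**Theorem 5.3.** *Suppose that Assumption 4.6 holds.*

*(a) If $\alpha>1/2$, then for every $\sigma\ge0$, $\mathcal R(T)\ge\exp(cT^\alpha)$ for all large $T$.*

*(b) If $T_k=k+1$ and $\sigma>0$, then for every $p\ge2$,*
$$\liminf_{k\to\infty}\frac1k\log\mathbb E|x_{t_{k+1}}|^p\ge p\log a-\frac12\log(1+b^2\sigma^2).$$
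*If also $\sigma^2<(a^4-1)/b^2$, then*
$$\liminf_{T\to\infty}\frac{\log\mathcal R(T)}{\sqrt T}\ge\frac1{\sqrt2}\log\frac{a^4}{1+b^2\sigma^2}>0.$$

*(c) If $n=n_u=1$, $\sigma=0$ and $\alpha>1/3$, then $\mathcal R(T)\ge\exp(cT^\alpha)$ for all large $T$.*

In the setting of Theorem 5.3(b), no fixed pulse size keeps all moments bounded. Together with Theorem 5.1(b), this shows that the supremum of the orders of bounded moments is $\Theta(\log\sigma)$ as $\sigma\to\infty$.

**Corollary 5.4.** *Take the costs and admissible set from the experiments of [1]: $Q=2I$, $R=I$, $S=20$, $\rho=0.99$ and $M_J=20000$, with $n\le10$. With standard Gaussian noise, their algorithm has regret $\exp(\Theta(\sqrt T))$ whenever $0<\sigma^2\le455$. For $\sigma=1$, $\mathcal R(T)\ge e^{4.3\sqrt T}$ for all large $T$.*

**Remark 5.5.** The proof of [1, Theorem 4.3] applies a confidence bound to the sample in use at every time, weighted by the Gram matrix of that time. The bound is established only for a fresh sample. It need not survive until the end of an episode in which the state grows.

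Two conventions in [1] deserve comment. First, its regret proof uses $\theta_*\in\mathcal C$, which is why we condition the prior on $\mathcal C$. Second, it supposes that proposals are accepted with probability at least $1-\epsilon$. This cannot hold for every history, because $\hat\theta_k$ is unbounded. It does hold on average when $\theta_0$ is interior to $\mathcal C$ and $\lambda$ is large, and our lower bounds cover those priors.

## 6 Concluding Remarks

One pulse per episode raises the critical episode length of TS from $t^{1/3}$ to $t^{1/2}$. Its role is to supply information on the rare histories where rejection suppresses the algorithm's own exploration. These histories are too rare for ordinary simulation, yet they can dominate the expectation.

Several cases remain open. We have not identified an exact critical variance at $\alpha=1/2$, and we do not treat the unexcited algorithm at $\alpha=1/3$. The unexcited lower bound for $1/3<\alpha\le1/2$ is proved only for scalar systems. The upper bounds are proved for Gaussian noise, whereas [1] allows strongly log-concave noise.

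## A Proofs

### A.1 Proof of Lemma 3.1

For standard Gaussian noise, the potential in [1] is $U_k$ up to an additive constant, and the preconditioner is its Hessian. Put $r=\min\{1,\lambda_{\min}(V_k)/t_k\}$. The chain starts at $\hat\theta_k$ and takes $N=\max\{1,\lceil4\log_2(1/r)/\gamma\rceil\}$ steps of size $\gamma=r/16$.

Each step multiplies the displacement from $\hat\theta_k$ by $1-\gamma$ and adds Gaussian noise with row covariance $2\gamma V_k^{-1}$. The output therefore has density proportional to $e^{-U_k/\omega_k}$, where
$$\omega_k=2\gamma\sum_{i=0}^{N-1}(1-\gamma)^{2i}=\frac{1-(1-\gamma)^{2N}}{1-\gamma/2}.$$
Rejection with restarts conditions this law on $\mathcal C$. Since $(1-\gamma)^{2N}\le r$, we have $\max\{r/8,1-r\}\le\omega_k\le1+r$, which implies (4). Finally, [1] requires the pulse covariance to have the same extreme eigenvalues as the noise covariance, so $\sigma=1$. ∎

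### A.2 Proof of Lemma 4.1

Let $\mathbb P_0$ be the law of the same algorithm under the unconditioned Gaussian prior, and let $\pi_k=\mathbb P_0(\theta_*\in\mathcal C\mid\mathcal F_k)>0$. Then $\mathbb P\le\mathbb P_0/\pi_1$. On $\mathcal F_k$ we have $d\mathbb P/d\mathbb P_0=\pi_k/\pi_1$, so $\mathbb E[1/\pi_k]=1/\pi_1$.

Under $\mathbb P_0$ the posterior density is proportional to $e^{-U_k}$, so $2U_k(\theta_*)$ has the law $\chi^2_{nd}$. This proves the first bound.

The conditional law of $U_k(\tilde\theta_k)$ has monotone likelihood ratio in $\omega_k$, so its tail is largest at $\omega_k=2$. Hence
$$\mathbb P\big(U_k(\tilde\theta_k)>\ell\mid\mathcal F_k\big)\le\frac{e^{-\ell/4}\int e^{-U_k/4}}{\int_{\mathcal C}e^{-U_k}}=\frac{2^{nd}e^{-\ell/4}}{\pi_k}.$$
Take expectations and use $|\tilde\theta_k-\theta_*|^2_{V_k}\le4U_k(\tilde\theta_k)+4U_k(\theta_*)$. ∎

### A.3 Proof of Theorem 4.2

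Partition $\mathcal C$ into finitely many cells of diameter at most $\varepsilon_0=(1-\rho)/(2M)$. Call an episode $j\le k$ *exceptional* if none of the episodes $j+1,\dots,k$ has its sample in the same cell. Each cell has at most one exceptional episode, so these episodes contain at most $C_2t_k^\alpha$ steps in total.

Let $Y=\max_{i\le k}|\tilde\theta_i-\theta_*|_{V_i}$. If $j$ is not exceptional, choose $i\in(j,k]$ with $|\tilde\theta_i-\tilde\theta_j|\le\varepsilon_0$. For $s$ in episode $j$ we have $z_sz_s^\top\preceq V_i$ and
$$x_{s+1}=\tilde\theta_jz_s+(\tilde\theta_i-\tilde\theta_j)z_s+(\theta_*-\tilde\theta_i)z_s+w_s .$$
It follows that
$$|x_{s+1}|\le\tfrac{1+\rho}2|x_s|+Y+C|\nu_s|+|w_s|.$$
In exceptional episodes the same inequality holds with $M$ in place of $(1+\rho)/2$. Therefore
$$\max_{s\le t_{k+1}}|x_s|\le M^{C_2t_k^\alpha}\sum_{s<t_{k+1}}\big(Y+C|\nu_s|+|w_s|\big).$$
Lemma 4.1 gives $\|Y\|_{L^p}\le Ck$. Both claims follow after absorbing polynomial factors into the exponential. ∎

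### A.4 Proof of Proposition 4.3

For large $k$, Theorem 4.2 and Markov's inequality give $\mathbb P(\|V_k\|>e^{2Lk})\le Ce^{-Lk}$. Apply Lemma B.2(ii), conditionally on $\theta_*$, with $H=e^{2Lk}$, $\ell=Lk$ and $\Lambda=(d+3)Lk$. This yields $\mathbb P(\lambda_{\min}(V_k)\le Lk)\le Ce^{-Lk}$. By Lemma 4.1,
$$\mathbb P(|\tilde\theta_k-\theta_*|>r)\le Ce^{-Lk}+Ce^{-c_0Lkr^2}.$$
Only $r\le\operatorname{diam}\mathcal C$ matters, and finitely many $k$ can be absorbed into $C$. ∎

### A.5 Proof of Theorem 4.5

For $\theta'\in\mathcal C$, put $\Xi=\theta'-\theta_*$ and $\phi(\theta)=\Xi\bar K(\theta)$. During episode $j$ we have $\Xi z_s=\phi(\tilde\theta_j)x_s$. Thus $\phi$ measures how well a sampled gain separates $\theta'$ from $\theta_*$.

*Step 1: a deterministic inequality.* We claim that there is $\tau_0\in(0,1/2]$ such that
$$|\phi(\theta)|+|\phi(\theta+\tau\Xi)|\ge2c_2\tau|\Xi|^2\tag{A.1}$$
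whenever $0<\tau\le\tau_0$ and $\theta,\theta+\tau\Xi\in\mathcal C$.

We may assume $|\phi(\theta)|\le\tau|\Xi|^2$. Let $D$ consist of the last $n_u$ columns of $\Xi$, so that
$$\Xi=[\phi(\theta)\ \ 0]+[-DK(\theta)\ \ D].$$
Since $|\Xi|$ is bounded, $|D|\ge c|\Xi|$ when $\tau_0$ is small. By (1) and Taylor's formula,
$$\phi(\theta+\tau\Xi)-\phi(\theta)=-\tau D(R+B^\top PB)^{-1}D^\top PF+O(\tau^2|\Xi|^3).$$
Assumption 4.4 makes $PF$ uniformly invertible on $\mathcal C$. The leading term therefore has norm at least $c\tau|\Xi|^2$, and (A.1) follows for small $\tau_0$.

*Step 2: information gained in one episode.* Let $\ell\ge1/\tau_0$ and $\tau=1/\ell$. Call episode $j$ *open* for $\theta'$ if $U_j(\theta_*)\le\ell$ and $|\Xi|^2_{V_j}\le4\ell$. In that case $U_j(\theta')\le6\ell$.

We use a shrinking argument of the kind found in [15]. The maps
$$\Phi_0(\theta)=(1-\tau)\theta+\tau\theta_*,\qquad\Phi_1(\theta)=(1-\tau)\theta+\tau\theta'$$
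send $\mathcal C$ into itself and have Jacobian at least $2^{-nd}$. In an open episode, convexity gives $U_j\circ\Phi_i\le U_j+6$. Hence
$$\mu_j(\Phi_i(Z))\ge2^{-nd}e^{-54}\mu_j(Z)\qquad\text{for measurable }Z\subset\mathcal C.$$
Since $\Phi_1=\Phi_0+\tau\Xi$, (A.1) shows that the two sets $\{|\phi\circ\Phi_i|\ge c_2\tau|\Xi|^2\}$ cover $\mathcal C$. One of them has $\mu_j$-measure at least $1/2$, so
$$\mu_j\big(|\phi|\ge c_2|\Xi|^2/\ell\big)\ge c.$$

Now condition on $\theta_*$, $\mathcal F_j$ and $\tilde\theta_j$. Each of the last $T_j-1$ states of the episode is Gaussian with covariance at least $I$. Each therefore satisfies $|\phi(\tilde\theta_j)x_s|\ge\|\phi(\tilde\theta_j)\|/2$ with probability at least $0.6$. By Markov's inequality, at least half of them do so with probability at least $0.2$.

Consequently, given $\theta_*$ and $\mathcal F_j$, an open episode satisfies
$$|\Xi|^2_{V_{j+1}}-|\Xi|^2_{V_j}\ge cT_j|\Xi|^4/\ell^2\tag{A.2}$$
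with probability at least some $c_3>0$.

*Step 3: summing over episodes.* Set $\ell=c_4(t_kr^4)^{1/3}$, with $c_4$ chosen below. We may assume that $r\le\operatorname{diam}\mathcal C$, that $k$ is large, and that $\ell\ge1/\tau_0$. Otherwise the claim holds by increasing $C$. Let $\mathcal I$ be the set of integers in $[k/2,k)$, on which $T_j\ge ct_k/k$.

For fixed $\theta'$, Azuma's inequality gives the following outside an event of probability $e^{-c_5k}$: if at least $k/6$ episodes in $\mathcal I$ are open, then at least $c_3k/12$ of them satisfy (A.2). Put $\varepsilon=c_5/(2nd)$. By a union bound, this statement holds for every point of an $e^{-\varepsilon k}$-net of $\mathcal C$, except with probability $Ce^{-c_5k/2}$.

Next, $t_k^\alpha=o(k)$ because $\alpha<1/2$. By Lemma 4.1, Theorem 4.2 and Markov's inequality, the following hold except with probability $Ce^{-c\ell}+Ce^{-\varepsilon k}$:

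- $|\tilde\theta_k-\theta_*|^2_{V_k}\le\ell$;
- $U_j(\theta_*)\le\ell$ for at least half of the $j\in\mathcal I$;
- $\|V_k\|\le e^{2\varepsilon k}$.

Suppose that all these events occur and $|\tilde\theta_k-\theta_*|>r$. Let $\theta'$ be the net point nearest to $\tilde\theta_k$. Then $|\Xi|_{V_k}\le\sqrt\ell+1\le2\sqrt\ell$. Also $|\Xi|\ge r/2$, because $r\ge ct_k^{-1/4}$. Since $V_j\preceq V_k$, at least $k/6$ episodes in $\mathcal I$ are open. Summing (A.2) gives $4\ell\ge ct_kr^4/\ell^2$, which is false when $c_4$ is small.

Hence $\mathbb P(|\tilde\theta_k-\theta_*|>r)\le Ce^{-c\ell}+Ce^{-ck}$. The theorem follows because $\ell\le Ct_k^{1/3}\le Ck$. ∎

### A.6 Proof of Theorem 4.7

Fix a large $k$, and put $t=t_k$ and $\beta=\log t$. Define
$$\Delta=\vartheta(-\kappa,1),\qquad\bar u_s=u_s-K(\eta)x_s,\qquad h_j=|\Delta|^2_{V_j}.$$
Then $\eta_0=\eta-b\Delta$ and $\Delta z_s=\bar u_{s,1}e_1$. In particular,
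$$h_j=\lambda|\Delta|^2+\sum_{s<t_j}\bar u_{s,1}^2,\qquad h_j\ge\lambda_{\min}(V_j).$$

Let $\delta=0$ in case (a), and $\delta=\beta^{-9}$ in cases (b) and (c). Put $\eta^+=\eta+\delta\Delta$, which lies outside $\mathcal C$ when $\delta>0$. Let $\mathbb P_+$ be the law of the algorithm run on the plant $\eta^+$. Write $\mathcal B(\theta)$ for the set of points of $\mathcal C$ within distance $1/t$ of $\theta$.

*Step 1: reduction to a bound on $h_k$.* Since $V_j\succeq I$ and $\omega_j\le2$,
$$\mu_j(\theta)\ge c\,e^{-U_j(\theta)/\omega_j}\qquad(\theta\in\mathcal C).\tag{A.3}$$
For a deterministic $\bar h$ with $\beta^2\ll\bar h\ll t$, consider
$$\mathcal G=\big\{\|V_k\|\le t^2,\ \ |\hat\theta_k-\eta^+|_{V_k}\le\beta,\ \ h_k\le\bar h\big\}.$$
On $\mathcal G$, condition (4) gives $\omega_k=1+o(1)$. Moreover, $\sqrt{2U_k}$ is at most $\delta\sqrt{\bar h}+\beta+1$ on $\mathcal B(\eta)$, and at most $(b+\delta)\sqrt{\bar h}+\beta+1$ on $\mathcal B(\eta_0)$. Both sets have volume at least $t^{-C}$.

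The Gaussian prior density times the likelihood is proportional to $e^{-U_k}$. Changing the plant from $\theta$ to $\eta^+$ and using $U_k(\eta^+)\ge0$, we obtain
$$\mathbb P(\mathcal O_k)\ge c\,\mathbb E_+\Big[\mathbf 1_{\mathcal G}\,\mu_k(\mathcal B(\eta_0))\int_{\mathcal B(\eta)}e^{-U_k}\Big]\ge e^{-(b^2/2+o(1))\bar h}\,\mathbb P_+(\mathcal G).\tag{A.4}$$

*Step 2: an auxiliary law.* Fix $r_0>0$ such that $\mathcal C$ coincides with the ball within distance $2r_0$ of $\eta$. Take it small enough that, for large $k$,
$$\|\eta^+\bar K(\theta)-fe_1e_1^\top\|\le\tfrac12\min\{f,1-f\}\qquad\text{whenever }|\theta-\eta|\le r_0.\tag{A.5}$$
Define a law $\mathbb Q$ on $\mathcal F_k$ by modifying $\mathbb P_+$ as follows.

- In case (a), every sample is uniform on $\mathcal B(\eta)$.
- In case (b), the first $\lceil\beta^{30}\rceil$ samples are uniform on $\mathcal B(\eta)$. The first coordinate of every pulse has variance $\varsigma^2=\sigma^2/(1+b^2\sigma^2)$.
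- In case (c), put $H=\beta^9t^{1/3}$ and give $w_1$ mean $\sqrt H$. The first two samples are uniform on $\mathcal B(\eta')$ and $\mathcal B(\eta)$, respectively. Here $\eta'\in\mathcal C$ is a fixed point with $|\eta'-\eta|\le r_0/2$ and $K(\eta')\ne\kappa$, which exists by (1).

Call the modified samples *forced*. By (A.3), a forced sample contributes a factor of at least
$$t^{-C}e^{-9U_j(\tilde\theta_j)}\tag{A.6}$$
to the ratio of the density of $\mathbb P_+$ to that of $\mathbb Q$.

There is an event $\mathcal E$ with $\mathbb Q(\mathcal E)\to1$ on which every noise and pulse before time $t$ is within $\beta$ of its mean. On the same event, the following hold for every $j\le k$ with $\|V_j\|\le t^2$.

- **(E1)** $|\hat\theta_j-\eta^+|_{V_j}\le\beta$.
- **(E2)** If $t_j\ge\beta^2$, then $\sum_{s<t_j}x_sx_s^\top\succeq ct_jI$.
- **(E3)** If $j<k$ and $\tilde\theta_j$ is not forced, then $U_j(\tilde\theta_j)\le U_j(\theta)+\beta^2$ for all $\theta\in\mathcal C$ with $|\theta-\eta|\le r_0$.
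- **(E4)** In case (b), if $j\ge\beta^2$, then $\lambda_{\min}(V_j)\ge cj$. Also, with $\zeta_s=z_s-(0,\nu_s)$ and sums over the pulse times before $t_j$,
$$\Big|\sum\nu_{s,1}\nu_s-\varsigma^2(j-1)e_1\Big|\le\beta\sqrt j,\qquad\Big|\sum\nu_{s,1}\zeta_s\Big|\le\beta\Big(1+\sum|\zeta_s|^2\Big)^{1/2}.$$

To verify (E1), apply Lemma B.1 to each row of
$$\hat\theta_j-\eta^+=\Big(\lambda(\theta_0-\eta^+)+\sum_{s<t_j}w_sz_s^\top\Big)V_j^{-1},$$
with failure probability $1/t$. The log-determinant is $O(\beta)$. The shift of $w_1$ in case (c) is irrelevant because $z_1=0$. Lemma B.1 also gives the last inequality in (E4).

The eigenvalue bounds follow from Lemma B.2, and the remaining inequality in (E4) is Bernstein's. For each $j$, these fail with probability at most $t^Ce^{-c\beta^2}$.

For (E3), let $\theta^\circ$ minimize $U_j$ over the stated set. Given (E1), $U_j$ is $t^3$-Lipschitz on $\mathcal C$. Thus $U_j\le U_j(\theta^\circ)+1$ on a subset of $\mathcal C$ of volume at least $t^{-C}$. It follows that $\mu_j(U_j>U_j(\theta^\circ)+\beta^2)\le t^Ce^{-\beta^2/2}$. A union bound over $j$ completes the verification.

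From now on we work on $\mathcal E$. If all samples before episode $j$ are within $r_0$ of $\eta$, then (A.5) gives
$$|x_s|\le C\beta+C|x_2|\big(\tfrac{1+f}2\big)^s\quad(s\le t_j),\qquad\|V_j\|\le t^2.\tag{A.7}$$
So (E1)–(E4) are available at episode $j$.

*Step 3: proof of (a).* All samples lie in $\mathcal B(\eta)$, so $|\bar u_s|\le C\beta/t+|\nu_s|$ and $h_k\le Ck\beta^2$. By (E1), $U_j(\tilde\theta_j)\le(\beta+1)^2/2$. With $\bar h=Ck\beta^2$, (A.6) gives $\mathbb P_+(\mathcal G)\ge e^{-Ck\beta^2}$. Now apply (A.4).

*Step 4: samples stay close to the boundary.* Put $\xi_j=\tilde\theta_j-\eta$. For an unforced episode $j$ to which (A.7) applies, write
$$\xi=\xi_j=[G-DK(\eta)\ \ D],\qquad X=|\xi|_{V_j}.$$
Then $\xi z_s=Gx_s+D\bar u_s$. Taking $\theta=\eta$ in (E3) and using (E1) gives
$$\tfrac12X^2\le\delta\langle\xi,\Delta\rangle_{V_j}+\beta X+\beta^2,\tag{A.8}$$
where
$$\langle\xi,\Delta\rangle_{V_j}=\lambda\langle\xi,\Delta\rangle+\sum_{s<t_j}\bar u_{s,1}\,e_1^\top\xi z_s .$$
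If $t_j\ge\beta^2$, then (E2) gives
$$ct_j|G|^2\le X^2+|D|^2\sum_{s<t_j}|\bar u_s|^2.\tag{A.9}$$
Since the sample lies in the ball,
$$0\ge|\tilde\theta_j|^2-S^2=2aG_{11}+2(b-a\kappa)D_{11}+|\xi|^2.\tag{A.10}$$
As $b-a\kappa>0$, this implies the one-sided bound $D_{11}\le C|G|$.

We claim that if $X+\beta=o\big(\delta\sqrt{\lambda_{\min}(V_j)}\big)$, then
$$|D_{11}|\le C\Big(|G|+|\xi|^2+\frac{\beta^2}{\delta h_j}\Big).\tag{A.11}$$
Indeed, in this case $|\xi|=o(\delta)$. Since $\langle\eta,\Delta\rangle=b-a\kappa>0$, the function $v\mapsto|\tilde\theta_j+v\Delta|^2$ has derivative between $c$ and $C$ on $[0,1]$. Hence it equals $S^2$ at some $v\in[0,C|\xi|]$, and $S^2-|\tilde\theta_j|^2\le Cv$. The point $\tilde\theta_j+v\Delta$ is allowed in (E3), so
$$\beta^2\ge v\langle\hat\theta_j-\tilde\theta_j,\Delta\rangle_{V_j}-\tfrac12v^2h_j\ge v\Big(\delta h_j-(X+\beta)\sqrt{h_j}-\tfrac12vh_j\Big)\ge\tfrac12v\delta h_j.$$
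Substituting this bound on $v$ into (A.10) proves (A.11).

*Step 5: proof of (b).* Let $g_j=|e_1^\top(K(\tilde\theta_j)-K(\eta))|$. At $\eta$, the matrices $P$ and $R+B^\top PB$ are diagonal and $F=fe_1e_1^\top$. The first row of the right side of (1) therefore depends on $D$ only through $D_{11}$. For small $\xi$,
$$g_j\le C\big(|G|+|D_{11}|+|\xi|^2\big).\tag{A.12}$$

We prove by induction that every $j<k$ satisfies
$$|\xi_j|\le\min\{r_0,\beta^5j^{-1/2}\},\qquad g_j\le\beta^{12}/j.\tag{A.13}$$
This is clear for forced samples. Suppose that it holds before an unforced episode $j$, so that $j>\beta^{30}$. By (A.7), $|x_s|\le C\beta$ for $s\le t_j$. Since $T_i=i+1$,
$$\sum_{s<t_j}|\bar u_s|^2\le C\beta^{12}j,\qquad N_j:=\sum_{s<t_j}(\bar u_{s,1}-\nu_{s,1})^2\le C\beta^2\sum_{i<j}T_ig_i^2\le C\beta^{27}.$$

By (E4), $|D|\le|\xi|\le CX/\sqrt j$. Then (A.9) gives $|G|\le C\beta^6X/j$. Split $\bar u_{s,1}$ into $\nu_{s,1}$ and the remainder. Cauchy–Schwarz, (E4) and $D_{11}\le C|G|$ give
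$$\langle\xi,\Delta\rangle_{V_j}\le CX+\sqrt{N_j}\,X+\varsigma^2(j-1)D_{11}+C\beta^2\sqrt j\,|\xi|\le C\beta^{27/2}X.$$

Since $\delta=\beta^{-9}$, (A.8) yields $X\le C\beta^{9/2}$. This proves the first bound in (A.13). Also $\delta\sqrt{\lambda_{\min}(V_j)}\ge c\beta^6$, so (A.11) applies. Together with (A.12) it gives $g_j\le C\beta^{11}/j$, which closes the induction.

It follows that $N_k\le C\beta^{27}$. By (E4), $\sum\nu_{s,1}^2=\varsigma^2k+o(k)$. Hence $\mathcal E\subset\mathcal G$ for some $\bar h=\varsigma^2k+o(k)$.

In forced episodes, $U_j(\tilde\theta_j)\le C(\beta^2+\|V_j\|)\le\beta^C$. By (A.6), they contribute a total factor $e^{-o(k)}$ to the density ratio. The pulses contribute
$$(1+b^2\sigma^2)^{-(k-1)/2}\exp\Big(\frac{b^2}2\sum\nu_{s,1}^2\Big).$$
The last exponential cancels the one in (A.4) up to $e^{o(k)}$. This proves (b).

*Step 6: proof of (c).* By (A.5), $x_2$ and $x_{t_2}$ are both of order $\sqrt H$. The gains applied to them differ by an amount bounded away from zero. Thus $\lambda_{\min}(V_j)\ge cH$ for all $j\ge3$.

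We prove by induction that, for $2\le j<k$,
$$|\xi_j|^2\le\frac{\delta^2\beta^2H}{t_j+H}+\frac{\beta^5}{\delta^2H^2}.\tag{A.14}$$
This is clear for $j=2$. Suppose that it holds before episode $j\ge3$. Then the earlier samples are within $r_0$ of $\eta$. Using (A.7), $\sum_{i<k}T_i/t_i\le C\beta$ and $t=H^3\beta^{-27}$, we get
$$\sum_{t_2\le s<t_j}\bar u_s^2\le C\delta^2\beta^5H+\frac{C\beta^7t}{\delta^2H^2}\le\frac{CH}{\beta^2}.\tag{A.15}$$
In particular, $h_j\le CH$.

We have $|\xi|\le CX/\sqrt H$. Combining this with (A.9) when $t_j>H$ gives $|G|\le CX/\sqrt{t_j+H}$ in all cases. The first episode contributes
$$G\sum_{s<t_2}\bar u_sx_s+D\sum_{s<t_2}\bar u_s^2\le CH|G|$$
to $\langle\xi,\Delta\rangle_{V_j}$, because $D\le C|G|$. By (A.15), the later episodes contribute at most $CX\sqrt H/\beta$. Since $\beta\ll\delta\sqrt H/\beta$, (A.8) gives
$$X+\beta\le C\delta\Big(\frac H{\sqrt{t_j+H}}+\frac{\sqrt H}\beta\Big).$$

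If $t_j\le\beta H$, then $|\xi|^2\le C\delta^2$, which implies (A.14). If $t_j>\beta H$, then $X+\beta\le C\delta\sqrt{H/\beta}$, so (A.11) applies. In the scalar case $|\xi|\le C(|G|+|D_{11}|)$. Absorbing the term $|\xi|^2$, we obtain
$$|\xi|^2\le C|G|^2+\frac{C\beta^4}{\delta^2H^2}\le\frac{C\delta^2H}{\beta(t_j+H)}+\frac{C\beta^4}{\delta^2H^2}.$$
This again implies (A.14).

Thus $\mathcal E\subset\mathcal G$ with $\bar h=CH$. Since $\|V_2\|\le CH$, the two forced samples and the shift of $w_1$ contribute at least $e^{-CH}$ to the density ratio. Now (A.4) proves (c). ∎

### A.7 Proofs of Theorems 5.1 and 5.2

Let $q_k=\mathbb P(|\tilde\theta_k-\theta_*|>\varepsilon_0)$, with $\varepsilon_0$ as in A.3. Outside this event, $\|\theta_*\bar K(\tilde\theta_k)\|\le(1+\rho)/2$. For $s$ in episode $k$, the Minkowski and Hölder inequalities give
$$\|x_{s+1}\|_{L^p}\le\tfrac{1+\rho}2\|x_s\|_{L^p}+M\|x_s\|_{L^{2p}}\,q_k^{1/(2p)}+C.$$
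By Theorem 4.2, the $p$th moments are bounded provided that
$$q_k\le C\exp(-2pC_0t_k^\alpha).\tag{A.16}$$

In case (a), $t_k^\alpha=o(k)$, so Proposition 4.3 gives (A.16). In case (b), $k\asymp t_k^{1/2}$. The hypothesis of Proposition 4.3 and (A.16) then both hold once $L\ge C_3p$. This is guaranteed by $\sigma\ge e^{C_1p}$ for a suitable $C_1$. In case (c), Theorem 4.5 gives $q_k\le C\exp(-ct_k^{1/3})$, and $\alpha<1/3$. This proves Theorem 5.1.

The general bound in Theorem 5.2 follows from (3) and Theorem 4.2. In cases (a)–(c), the fourth moments of the state are bounded. Since $K$ is Lipschitz on $\mathcal C$, (3) and Cauchy–Schwarz give
$$\mathcal R(T)\le C\sum_{k:\,t_k\le T}\Big(T_k\|\tilde\theta_k-\theta_*\|_{L^4}^2+\sigma^2\Big).$$
In cases (a) and (b), integrating the tail in Proposition 4.3 gives $\|\tilde\theta_k-\theta_*\|^2_{L^4}\le C/k$. The sum is then $O(T^\alpha+T^{1-\alpha})$. In case (c), Theorem 4.5 gives $\|\tilde\theta_k-\theta_*\|_{L^4}^2\le Ct_k^{-1/2}$, and the sum is $O(\sqrt T)$. ∎

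### A.8 Proofs of Theorem 5.3 and Corollary 5.4

On $\mathcal O_k$, the closed loop of episode $k$ is $\Gamma=ae_1e_1^\top+O(1/t_k)$, whose spectral radius tends to $a$. Given $\theta_*$, $\mathcal F_k$ and $\tilde\theta_k$, the covariance of $x_{t_{k+1}}$ dominates $\Gamma^{T_k-1}(\Gamma^{T_k-1})^\top$. Hence, for $p\ge2$,
$$\mathbb E|x_{t_{k+1}}|^p\ge(a-o(1))^{pT_k}\,\mathbb P(\mathcal O_k).$$

Given $T$, choose the largest $k$ with $t_{k+1}\le T$. Then $t_k\sim T$ and
$$\mathcal R(T)\ge\lambda_{\min}(Q)\,\mathbb E|x_{t_{k+1}}|^2-CT.$$
Now apply Theorem 4.7. In case (a), $k\log^2t_k=o(T_k)$. In case (b), $T_k\sim k\sim\sqrt{2T}$. In case (c), $t_k^{1/3}\log^9t_k=o(T_k)$. This proves Theorem 5.3.

For the corollary, take $a=16$ and $b=12$. The scalar Riccati equation $P=2+a^2P/(1+b^2P)$ gives $2\le P\le4$. Hence $f=a/(1+b^2P)<0.06$ and $J(\eta)\le2n+2$, so Assumption 4.6 holds. Finally, $(a^4-1)/b^2>455$ and $2^{-1/2}\log(65536/145)>4.3$. ∎

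## B Lemmas

### B.1 Self-normalized bound

**Lemma B.1** ([16, Theorem 1]). *Let $\zeta_s$ be predictable vectors, and let $\epsilon_s$ be adapted and conditionally $\mathcal N(0,1)$. Put $W_t=\lambda I+\sum_{s\le t}\zeta_s\zeta_s^\top$. With probability at least $1-\gamma$, for all $t$,*
$$\Big|W_t^{-1/2}\sum_{s\le t}\epsilon_s\zeta_s\Big|^2\le\log\det(W_t/\lambda)+2\log(1/\gamma).$$

### B.2 Smallest eigenvalues of Gram matrices

**Lemma B.2.** *Let the plant be any fixed matrix, and let the samples be chosen in $\mathcal C$ by any nonanticipating rule. Let the noises and pulses be independent Gaussian vectors, with covariance $I$ and covariance at least $\varsigma^2I$, respectively. For $\ell,H\ge1$,*
$$\Pr\big(\lambda_{\min}(W)\le\ell,\ \|W\|\le H\big)\le(9H)^{d/2}e^{2\ell-\Lambda}$$
*in each of the following cases:*

*(i) $W=\sum_{s<t_k}x_sx_s^\top$ and $\Lambda=(t_k-2)/3$;*

*(ii) $W=V_k$ and $\Lambda=\frac k3\log\big(1+\frac{\varsigma^2}{16M^2}\big)$, for $k$ above a threshold depending only on $\varsigma$, $M$ and the schedule.*

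*Proof.* We first show that $\mathbb Ee^{-y^\top Wy/2}\le e^{-\Lambda}$ for each unit vector $y$. A Gaussian variable $Z$ with variance $v$ and any mean satisfies $\mathbb Ee^{-Z^2/2}\le(1+v)^{-1/2}$. We apply this by successive conditioning.

In case (i), $y^\top x_s$ has conditional variance $1$ for every $s\ge2$, and $\frac12\log2>\frac13$.

In case (ii), write $y=(y_x,y_u)$. If $|y_u|\ge1/(4M)$, then $y^\top z_s$ has conditional variance at least $\varsigma^2/(16M^2)$ at each of the $k-1$ pulse times. Otherwise $|y_x+K(\theta)^\top y_u|\ge1/2$ on $\mathcal C$. The conditional variance is then at least $1/4$ at each of the $t_k-k$ steps that do not begin an episode. Since $t_k/k\to\infty$, both alternatives give the required bound for large $k$.

Now take an $H^{-1/2}$-net of the unit sphere with at most $(9H)^{d/2}$ points. On the event in question, some net point satisfies $y^\top Wy\le(\sqrt\ell+1)^2\le4\ell$. Markov's inequality and a union bound complete the proof. ∎
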